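\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{thm-restate}
\usepackage{hyperref}
\usepackage{cleveref}

\newcommand{\NW}{\mathcal{NW}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Constant-Factor Approximation of Nash Welfare in Symmetric Appreciation of Friends Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Constant-Factor Approximation of Nash Welfare}
\institute{}
\maketitle

\begin{abstract}
We study how well Nash welfare can be approximated in additively separable hedonic games (ASHGs). Pagano and Schlenga gave a $2n$-approximation for symmetric appreciation of friends games (AFGs) with $n$ agents. Our main result is a deterministic polynomial-time $3.5$-approximation for this class. Unless $\textsf{P}=\NP$, symmetric AFGs admit no polynomial-time approximation scheme, and AFGs without symmetry admit no constant ratio. For aversion to enemies games, we lower the known ratio from $n-1$ to $O(n/\log^{2-\varepsilon}n)$ and show that $n^{1-\varepsilon}$ is \NP-hard, for every fixed $\varepsilon\in(0,1)$. For general ASHGs, where hardness was known for factors below $1.0000759$, we show that every finite ratio is \NP-hard to achieve.
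\end{abstract}

\section{Introduction}

Hedonic games describe the division of agents into groups when everyone cares only about the members of her own group \cite{DG80}. In an additively separable hedonic game (ASHG), each agent has a value for each other agent, and her utility is the sum of these values over her group \cite{BJ02}. Two basic subclasses arise when agents distinguish only friends from enemies \cite{DBHS06}. In appreciation of friends games (AFGs), one friend outweighs all enemies. In aversion to enemies games (AEGs), one enemy outweighs all friends.

Pagano and Schlenga \cite{PS26} proposed to evaluate partitions in these games by their Nash welfare, the geometric mean of the utilities. They obtained approximation ratios of $2n$ for symmetric AFGs and $n-1$ for AEGs, and proved that ratios below $1.0000759$ are \NP-hard for general ASHGs. Their work leaves three questions.
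\begin{enumerate}
\item Must the ratio for symmetric AFGs grow with $n$? Even the complexity of exact optimization was left open.
\item Does symmetry matter for AFGs?
\item How far can the bounds for AEGs and general ASHGs be improved?
\end{enumerate}

\subsection{Related Work}

Besides \cite{PS26}, the closest work is that of Elkind, Flammini, and Varricchio \cite{EFV25} on egalitarian welfare. They identify agents with a single friend as the main obstacle in AFGs. An agent who is together with all her friends loses at most a factor of $2$ if she has two or more friends, but up to $n/2$ if she has only one. This estimate also shows that the grand coalition is an $n/2$-approximation of Nash welfare whenever the optimum is positive. For symmetric AFGs, they give a $2$-approximation of egalitarian welfare. Such a guarantee does not bound the loss in Nash welfare, because it allows agents with many friends to lose almost all of them. For utilitarian welfare in AFGs, a ratio of $4+o(1)$ is known \cite{FFV25}. In AEGs, utilitarian and egalitarian welfare are both \NP-hard to approximate within $n^{1-\varepsilon}$ \cite{FKV22,EFV25}.

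Ma et al.\ \cite{MHCLZ26} obtain a $2$-approximation of Nash welfare in simple symmetric fractional hedonic games by partitioning the agents into stars that are as small as possible. Their stars have the adjacency property that we call \emph{balanced}, and we do not claim it as new. In an AFG, using stars as coalitions can lose a factor of order $n$, for instance when all agents are friends. We therefore use them only as building blocks. Ma and Wu \cite{MW25} show that every graph has a bisection in which a vertex of degree $d$ keeps $(1/4-o(1))d$ neighbors on its side. This is asymptotic in $d$, whereas one agent of small degree who keeps no friend already rules out positive Nash welfare.

Our results for AEGs build on the clique algorithm of Feige \cite{Fei04} and on the hardness of minimum entropy coloring due to Cardinal, Fiorini, and Joret \cite{CFJ08}. Our reduction for asymmetric AFGs composes a covering problem with itself along a tree, an idea known from the hardness of Steiner problems \cite{HK03}.

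\subsection{Our Contribution}

Our main result, \Cref{thm:main}, lowers the ratio for symmetric AFGs from $2n$ to $3.5$. The algorithm merges the stars of a balanced star partition into at most two coalitions. The same stars yield an upper bound on the optimum, and we compare the two by averaging over the agents.

\Cref{tab:results} lists all results. We treat AEGs in \Cref{sec:aeg} and present the main algorithm in \Cref{sec:afg}. In \Cref{sec:hardness}, we show that the constant cannot be brought arbitrarily close to $1$, that symmetry is needed for any constant, and that general ASHGs cannot be approximated at all. We do not claim that $3.5$ is the best possible constant. The appendix contains all proofs.

\begin{table}[t]
\centering
\caption{Approximation ratios for Nash welfare. Here $\varepsilon\in(0,1)$ is any constant, and $\varepsilon_0>0$ is some absolute constant.}\label{tab:results}
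\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
 & Pagano and Schlenga \cite{PS26} & This paper\\
\midrule
Symmetric AFGs, algorithm & $2n$ & $3.5$\\
Symmetric AFGs, \NP-hard & -- & $1+\varepsilon_0$\\
All AFGs, \NP-hard & -- & every constant\\
AEGs, algorithm & $n-1$ & $O(n/\log^{2-\varepsilon}n)$\\
AEGs, \NP-hard & exact optimum & $n^{1-\varepsilon}$\\
ASHGs, \NP-hard & below $1.0000759$ & every finite ratio\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelims}

An \emph{ASHG} consists of a set $N$ of $n$ agents and rational valuations $v_i(j)$ for $i\ne j$. It is \emph{symmetric} if $v_i(j)=v_j(i)$ throughout. For a partition $\pi$ of $N$ into \emph{coalitions}, let $\pi(i)$ be the coalition of $i$, and let $u_i(\pi)=\sum_{j\in\pi(i)\setminus\{i\}}v_i(j)$. The partition is \emph{individually rational (IR)} if all utilities are nonnegative, and \emph{positive} if all are positive. The \emph{Nash welfare} of an IR partition is
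\[
\NW(\pi)=\Big(\prod_{i\in N}u_i(\pi)\Big)^{1/n}.
\]
We write $\pi^*$ for a maximizer. A \emph{$\rho$-approximation} is an IR partition $\pi$ with $\rho\cdot\NW(\pi)\ge\NW(\pi^*)$.

In an \emph{AEG}, friends have value $1$ and enemies have value $-n$. In an \emph{AFG}, friends have value $n$ and enemies have value $-1$. Let $F_i$ be the set of agents whom $i$ considers friends. Put $d_i=|F_i|$ and $f_i(\pi)=|F_i\cap\pi(i)|$.

For AFGs we use the following normalization. With $M=n+2$, we have
\[
u_i(\pi)=(n+1)(f_i(\pi)-1)+M-|\pi(i)|.
\]
Thus $\pi$ is positive exactly if $f_i(\pi)\ge1$ for all $i$, and a positive partition exists exactly if everyone has a friend. For positive $\pi$, define
\[
w_i(\pi)=f_i(\pi)-\frac{|\pi(i)|}{M},\qquad \Phi(\pi)=\sum_{i\in N}\ln w_i(\pi).
\]
We drop the argument $\pi$ when it is clear. Note that $2/M\le w_i\le d_i$ and $(n+1)w_i\le u_i\le(n+2)w_i$. Consequently, any two positive partitions satisfy
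\begin{equation}\label{eq:phi}
\left|\,\ln\frac{\NW(\sigma)}{\NW(\pi)}-\frac{\Phi(\sigma)-\Phi(\pi)}{n}\right|\le\frac1n .
\end{equation}
We write $\log$ for the logarithm to base $2$.

\section{Aversion to Enemies Games}\label{sec:aeg}

The IR partitions of an AEG are the partitions into cliques of mutual friends. A positive partition exists exactly if there is a \emph{$\{K_2,K_3\}$-factor}, that is, a partition into such cliques of sizes two and three \cite{PS26}. In polynomial time, one can find a factor or decide that there is none \cite{HK84}. This gives the ratio $n-1$. We improve it by extracting larger cliques first and using the factor only for repairs.

\begin{restatable}{theorem}{aegalgorithm}\label{thm:aegalg}
For every fixed $\varepsilon\in(0,1)$, an $O(n/\log^{2-\varepsilon}n)$-approximation of Nash welfare in AEGs can be computed in polynomial time.
\end{restatable}

The exponent of $n$ is optimal unless $\textsf{P}=\NP$. The reason is that the logarithm of Nash welfare essentially measures the entropy of a clique partition.

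\begin{restatable}{theorem}{aeghardness}\label{thm:aeghard}
For every fixed $\varepsilon\in(0,1)$, it is \NP-hard to approximate Nash welfare in symmetric AEGs within $n^{1-\varepsilon}$.
\end{restatable}

\section{Appreciation of Friends Games}\label{sec:afg}

The lemmas of this section concern a symmetric AFG in which everyone has a friend. The formula for $w_i$ shows what a good partition has to do. Every agent must keep a friend. A typical agent must keep a constant fraction of her friends. Finally, a typical agent who keeps only one friend must, where possible, be separated from a constant fraction of the population. We use stars for the first requirement and a random split for the other two.

A \emph{star} is a set of at least two agents with a designated \emph{center} who is a friend of all other members, the \emph{satellites}. Further friendships within a star are allowed. A partition into stars is \emph{balanced} if, for every star $S$ with $|S|\ge4$, every friend of a satellite of $S$ is the center of a star of size at least $|S|-1$.

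\begin{restatable}{lemma}{starlemma}\label{lem:stars}
A balanced star partition can be computed in polynomial time. In such a partition, an agent with $g$ friends in her own star has at most $g+2$ friends in any other star.
\end{restatable}

Fix a balanced star partition $S_1,\dots,S_m$ with $|S_1|\ge\dots\ge|S_m|$. Let $s_k=|S_k|/M$, and write $s(i)=s_k$ for $i\in S_k$. The obvious bound $w_i\le d_i$ ignores that some coalitions may have to be large. The stars detect this.

\begin{restatable}{lemma}{upperlemma}\label{lem:upper}
If $s_1\le1/2$, then every positive partition $\pi$ satisfies
\[
\Phi(\pi)\le\sum_{i\in N}\ln\big(d_i(1-s(i))\big)+O(1),
\]
where the implied constant is absolute.
\end{restatable}

Suppose that $m\ge2$. The \emph{random split} has two coalitions, one containing $S_1$ and the other containing $S_2$. Each further star joins one of them by an independent fair coin. This partition is always positive. Keeping $S_1$ and $S_2$ apart ensures $w_i\ge s_2$, which is at least the size $s_k$ of any randomly placed star. This allows us to apply the following estimate. From now on, let $\gamma=3/40$.

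\begin{restatable}{lemma}{loglemma}\label{lem:log}
Let $Z=z+\sum_j a_j\xi_j$ be a finite sum, where $z>0$, $r\ge0$, $0\le a_j\le rz$, and the $\xi_j$ are independent and uniform on $\{0,1\}$. Then $\E[\ln Z]\ge\ln\E[Z]-\gamma r$.
\end{restatable}

We use it first to separate the effect of friends from the effect of coalition size.

\begin{restatable}{lemma}{splitlemma}\label{lem:split}
Fix an agent $i$, and condition the random split on the index $a\in\{1,2\}$ with $S_a\subseteq\pi(i)$. Let $y=1-\E[\,|\pi(i)|\mid a\,]/M$. Then
\[
\E[\ln w_i\mid a]\ge\E[\ln(f_i-\tfrac12)\mid a]+\min\{0,\ln(2y)\}-\gamma .
\]
\end{restatable}

\Cref{alg:main} derandomizes the random split by conditional expectations.

\begin{algorithm}[H]
\caption{Star merging for symmetric AFGs}\label{alg:main}
\begin{algorithmic}[1]
\If{some agent has no friend}
  \State \Return the partition into singletons
\EndIf
\State Compute a balanced star partition $S_1,\dots,S_m$, largest stars first
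\If{$s_1>1/2$}
  \State \Return $\{S_1,N\setminus S_1\}\setminus\{\emptyset\}$
\EndIf
\State $C_1\gets S_1$, $C_2\gets S_2$
\For{$k=3,\dots,m$}
  \State For $a\in\{1,2\}$, compute up to error $1/n$ the expected final value of $\Phi$ if $S_k$ joins $C_a$ and $S_{k+1},\dots,S_m$ are placed by independent fair coins
  \State Add $S_k$ to the coalition with the larger computed value
\EndFor
\State \Return $\{C_1,C_2\}$
\end{algorithmic}
\end{algorithm}

\begin{restatable}{theorem}{maintheorem}\label{thm:main}
On symmetric AFGs, \Cref{alg:main} runs in polynomial time and has approximation ratio at most $2e^{0.555}+o(1)$, where $2e^{0.555}<3.49$. Together with exhaustive search on instances below a constant size, this gives a deterministic polynomial-time $3.5$-approximation of Nash welfare for all symmetric AFGs.
\end{restatable}

The proof balances two costs. If $S_1$ and $S_2$ have almost the same size, then their satellites may lose a friend with certainty, but \Cref{lem:upper} pays for most of this. Otherwise the coalition of $S_1$ is larger on average. In that case every satellite of $S_1$ has just one friend and keeps her, which pays for most of the imbalance.

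\section{Hardness of Approximation}\label{sec:hardness}

We first show that a constant loss in \Cref{thm:main} is unavoidable. In particular, maximizing Nash welfare in symmetric AFGs is \NP-hard.

\begin{restatable}{theorem}{symmetrichardness}\label{thm:apx}
There is a constant $\varepsilon_0>0$ such that it is \NP-hard to approximate Nash welfare in symmetric AFGs within $1+\varepsilon_0$.
\end{restatable}

Without symmetry, an agent who leaves a large coalition may have to take a long chain of agents with her. This lets us encode the cost of a covering problem, and it shows that \Cref{thm:main} needs its symmetry assumption.

\begin{restatable}{theorem}{asymmetrichardness}\label{thm:asym}
For every constant $\rho\ge1$, it is \NP-hard to approximate Nash welfare within $\rho$ in AFGs that need not be symmetric.
\end{restatable}

In AEGs and AFGs, one can efficiently decide whether the optimum is positive. A short reduction shows that this fails for general ASHGs, already on a subset of the valuations used in the hardness result of \cite{PS26}.

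\begin{restatable}{proposition}{generalhardness}\label{prop:general}
Let $H\ge3$. It is \NP-hard to decide whether a symmetric ASHG with valuations in $\{-H,0,1\}$ has a positive partition. Hence no polynomial-time algorithm has a finite approximation ratio on these games, even one depending on the instance, unless $\textsf{P}=\NP$.
\end{restatable}

\section{Conclusion}

We have shown that Nash welfare in symmetric AFGs can be approximated within a constant. Assuming $\textsf{P}\ne\NP$, the best constant lies between $1+\varepsilon_0$ and $3.5$, the best ratio for AEGs is $n^{1-o(1)}$, and general ASHGs have no finite ratio.

Two gaps remain for AFGs. One is the exact constant in the symmetric case. The other is the asymmetric case, where we exclude constant ratios but do not improve on the ratio $n/2$ of the grand coalition.

\begin{thebibliography}{99}

\bibitem{BJ02}
Bogomolnaia, A., Jackson, M.O.: The stability of hedonic coalition structures. Games and Economic Behavior \textbf{38}(2), 201--230 (2002)

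\bibitem{CFJ08}
Cardinal, J., Fiorini, S., Joret, G.: Minimum entropy coloring. Journal of Combinatorial Optimization \textbf{16}(4), 361--377 (2008). See also Theorem~5 of their survey, arXiv:1008.2928

\bibitem{CC08}
Chleb\'ik, M., Chleb\'ikov\'a, J.: Approximation hardness of dominating set problems in bounded degree graphs. Information and Computation \textbf{206}(11), 1264--1275 (2008)

\bibitem{DJPSY94}
Dahlhaus, E., Johnson, D.S., Papadimitriou, C.H., Seymour, P.D., Yannakakis, M.: The complexity of multiterminal cuts. SIAM Journal on Computing \textbf{23}(4), 864--894 (1994)

\bibitem{DBHS06}
Dimitrov, D., Borm, P., Hendrickx, R., Sung, S.C.: Simple priorities and core stability in hedonic games. Social Choice and Welfare \textbf{26}(2), 421--433 (2006)

\bibitem{DG80}
Dr\`eze, J.H., Greenberg, J.: Hedonic coalitions: Optimality and stability. Econometrica \textbf{48}(4), 987--1003 (1980)

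\bibitem{EFV25}
Elkind, E., Flammini, M., Varricchio, G.: Maximizing the egalitarian welfare in friends and enemies games. arXiv:2512.20261

\bibitem{Fei04}
Feige, U.: Approximating maximum clique by removing subgraphs. SIAM Journal on Discrete Mathematics \textbf{18}(2), 219--225 (2004)

\bibitem{FFV25}
Flammini, M., Fomenko, M., Varricchio, G.: Non-obvious manipulability in hedonic games with friends appreciation preferences. arXiv:2501.00976

\bibitem{FKV22}
Flammini, M., Kodric, B., Varricchio, G.: Strategyproof mechanisms for friends and enemies games. Artificial Intelligence \textbf{302}, 103610 (2022)

\bibitem{HK03}
Halperin, E., Krauthgamer, R.: Polylogarithmic inapproximability. In: Proceedings of the 35th ACM Symposium on Theory of Computing (STOC), pp.~585--594 (2003)

\bibitem{Has01}
H{\aa}stad, J.: Some optimal inapproximability results. Journal of the ACM \textbf{48}(4), 798--859 (2001)

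\bibitem{HK84}
Hell, P., Kirkpatrick, D.G.: Packings by cliques and by finite families of graphs. Discrete Mathematics \textbf{49}(1), 45--59 (1984)

\bibitem{MHCLZ26}
Ma, J., Hu, M., Chen, Y., Lin, G., Zhang, A.: Approximation algorithms for social welfare maximization in fractional hedonic games. arXiv:2612.43830

\bibitem{MW25}
Ma, J., Wu, H.: Bisections of graphs under degree constraints. arXiv:2504.15096

\bibitem{PS26}
Pagano, M., Schlenga, A.: Nash welfare in additively separable hedonic games. arXiv:2605.19030

\bibitem{Tre01}
Trevisan, L.: Non-approximability results for optimization problems on bounded degree instances. In: Proceedings of the 33rd ACM Symposium on Theory of Computing (STOC), pp.~453--461 (2001)

\end{thebibliography}

\clearpage
\appendix
\section*{Appendix}

We restate and prove the results in the order in which they appear. Instances of bounded size can be solved by exhaustive search, so we assume that inputs are sufficiently large where needed.

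\subsection*{Proofs for Section \ref{sec:aeg}}

\aegalgorithm*
\begin{proof}
We use the following result of Feige \cite{Fei04}. For every constant $b$, a polynomial-time algorithm finds a clique of size $\Omega((\log n/\log\log n)^2)$ in any $n$-vertex graph that has a clique of size at least $n/\log^b n$.

If there is no $\{K_2,K_3\}$-factor, the optimum is $0$ and we return singletons. Otherwise fix a factor and call its parts \emph{blocks}. Let $\delta>0$ be a small constant, and put $b=2/\delta$ and $q=\lceil\log^{2-\delta}n\rceil$. Using Feige's algorithm with exponent $b+1$, we repeatedly remove a clique of $q$ mutual friends, until fewer than $2\delta n$ agents remain. If a step fails, we return the factor, whose Nash welfare is at least $1$.

We claim that no step fails if $\NW(\pi^*)>n/\log^2n$. In this case,
\[
\sum_{i\in N}\ln\frac{n}{|\pi^*(i)|}\le2n\ln\log n .
\]
So at most $\delta n$ agents lie in coalitions of $\pi^*$ smaller than $n/\log^bn$. There are at most $\log^b n$ other coalitions. Hence every set $R$ of at least $2\delta n$ agents contains a clique of size at least $\delta n/\log^bn\ge|R|/\log^{b+1}|R|$, which proves the claim. When a step fails, the factor is therefore an $(n/\log^2n)$-approximation.

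Suppose that no step fails. We repeat the following repair as long as possible. Take an agent who is not in a selected block and who either lies in no extracted clique or is the last remaining member of her clique. Select her block as a coalition, and delete its members from their cliques. In the end, the selected blocks and the nonempty cliques form a positive partition.

Each clique triggers at most one repair. Thus at most $2\delta n+n/q\le3\delta n$ blocks are selected, and they contain at most $9\delta n$ agents. The cliques that lost more than half of their members retain at most $9\delta n$ agents in total. All other agents have utility at least $q/2-1$. The Nash welfare is therefore at least $(q/2-1)^{1-18\delta}$, which is $\Omega(\log^{2-\varepsilon}n)$ for small enough $\delta$. Since $\NW(\pi^*)<n$, the result follows. \qed
\end{proof}

\aeghardness*
\begin{proof}
The \emph{entropy} of a proper coloring of an $m$-vertex graph is $\sum_X\frac{|X|}{m}\log\frac{m}{|X|}$, where $X$ ranges over the color classes. For every $\varepsilon'\in(0,1)$, it is \NP-hard to approximate the minimum entropy $h^*$ within an additive error of $(1-\varepsilon')\log m$ \cite{CFJ08}.

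Given the graph, create two agents for each vertex, so that $n=2m$. Two agents are friends if their vertices are equal or nonadjacent. A color class $X$ gives a coalition whose members have utility $2|X|-1\ge|X|$. Hence $\NW(\pi^*)\ge m2^{-h^*}$.

Conversely, let $\pi$ be positive. Color each vertex $x$ by a largest coalition $C_x$ that contains one of its two agents. This coloring is proper. Gibbs' inequality, applied with the distribution $(|C|/n)_{C\in\pi}$, bounds its entropy by
\[
\frac1m\sum_x\log\frac n{|C_x|}\le\frac1n\sum_{i\in N}\log\frac n{|\pi(i)|}\le\log\frac{n}{\NW(\pi)} .
\]
If $\pi$ is an $n^{1-\varepsilon}$-approximation, this is at most $h^*+1+(1-\varepsilon)\log(2m)$, which is at most $h^*+(1-\varepsilon/2)\log m$ for large $m$. \qed
\end{proof}

\subsection*{Proofs for Section \ref{sec:afg}}

\starlemma*
\begin{proof}
The components of an inclusion-minimal edge cover of the friendship graph form a star partition. Suppose that balance is violated by a satellite $i$ of a star $S$ with $|S|\ge4$ and her friend $j$ in a star $T$.
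\begin{itemize}
\item If $j$ is the center of $T$, or if $|T|=2$, then $|T|\le|S|-2$. Move $i$ to $T$, with $j$ as the center.
\item Otherwise $j$ is a satellite and $|T|\ge3$, possibly with $T=S$. Remove $i$ and $j$ from their stars and form the star $\{i,j\}$.
\end{itemize}
Both operations preserve a star partition and strictly decrease the sum of the squared star sizes. So the partition is balanced after at most $n^2$ operations.

For the second claim, let $i$ have $g\ge1$ friends in her own star, and let $S$ be another star. There is nothing to prove if $|S|\le3$ or if $i$ has at most one friend in $S$. Otherwise, by symmetry, $i$ is a friend of a satellite of $S$. She is then the center of a star of size at least $|S|-1$, so $|S|\le g+2$. \qed
\end{proof}

\upperlemma*
\begin{proof}
Let $\varphi(x)=-x\ln(1-x)$. This function is nonnegative, increasing, and convex on $[0,1)$. Moreover, $\varphi'(0)=0$ and $\varphi'$ is Lipschitz on $[0,1/2]$.

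Let every agent distribute a mass of $1/M$ equally among her friends in her coalition of $\pi$. Let $\lambda_j$ be the mass received by $j$. For $C\in\pi$, put $t_C=\frac1M\sum_{i\in C}1/f_i<1$. Then $\sum_{j\in C}\lambda_j=|C|/M$, and $\lambda_j\le t_C$ for all $j\in C$. By Jensen's inequality,
\[
\sum_{i\in C}\ln\frac{w_i}{f_i}=\sum_{i\in C}\ln\Big(1-\frac{|C|}{Mf_i}\Big)\le|C|\ln(1-t_C)\le-M\sum_{j\in C}\varphi(\lambda_j).
\]
Summing over the coalitions gives
\begin{equation}\label{eq:load}
\Phi(\pi)\le\sum_{i\in N}\ln d_i-M\sum_{j\in N}\varphi(\lambda_j).
\end{equation}

Give agent $j$ the price $p_j=\varphi'(s_k)$ if she is the center of $S_k$, and $p_j=0$ if she is a satellite. We bound $\varphi(\lambda_j)$ from below by the tangent at $s_k$ for centers, and by $0$ for satellites. This yields
\begin{equation}\label{eq:tangent}
\sum_j\varphi(\lambda_j)\ge\sum_k\varphi(s_k)+\sum_jp_j\lambda_j-\sum_ks_k\varphi'(s_k).
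\end{equation}
Every friend of a satellite of $S_k$ has price at least $\varphi'(s_k)-O(1/n)$. For $|S_k|\ge4$, this follows from balance and the Lipschitz property. For $|S_k|\le3$, it holds because $\varphi'(s_k)=O(1/n)$. The satellites of $S_k$ distribute a total mass of $s_k-1/M$, and all prices are nonnegative. Hence
\[
\sum_jp_j\lambda_j\ge\sum_k\Big(s_k-\frac1M\Big)\varphi'(s_k)-O(1/n)\ge\sum_ks_k\varphi'(s_k)-O(1/n),
\]
where the last step uses $\sum_k\varphi'(s_k)=O(\sum_ks_k)=O(1)$. By \eqref{eq:tangent},
\[
M\sum_j\varphi(\lambda_j)\ge M\sum_k\varphi(s_k)-O(1)=-\sum_{i\in N}\ln(1-s(i))-O(1).
\]
Substituting this into \eqref{eq:load} proves the lemma. \qed
\end{proof}

\loglemma*
\begin{proof}
We may assume that $A=\sum_ja_j>0$. Let $t=A/z$, $\mu=\E[Z]=z+A/2$, and $W=Z-\mu$. The variable $W$ is symmetric, $|W|\le A/2$, and $\E[W^2]=\frac14\sum_ja_j^2\le rzA/4$. The concave function $x\mapsto\ln(1-x/\mu^2)$ lies above its chord on $[0,A^2/4]$. Therefore
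\begin{align*}
\E[\ln Z]-\ln\mu&=\frac12\,\E\Big[\ln\Big(1-\frac{W^2}{\mu^2}\Big)\Big]\\
&\ge\frac12\cdot\frac{\E[W^2]}{A^2/4}\ln\Big(1-\frac{A^2}{4\mu^2}\Big)\ge-\frac{r}{2t}\ln\frac{(t+2)^2}{4(t+1)} .
\end{align*}
It remains to show that $\psi(t)=\frac{3t}{20}-\ln\frac{(t+2)^2}{4(t+1)}$ is nonnegative for $t\ge0$. Since
\[
\psi'(t)=\frac{(3t-2)(t-3)}{20(t+1)(t+2)},
\]
the minimum is attained at $0$ or at $3$. We have $\psi(0)=0$ and $\psi(3)=0.45-\ln(25/16)>0$, because $\ln(25/16)<0.447$. \qed
\end{proof}

\splitlemma*
\begin{proof}
All expectations in this proof are conditional on $a$. Let $i\in S_k$ and $I=\{3,\dots,m\}\setminus\{k\}$. For $j\in I$, let $\xi_j$ indicate that $S_j\subseteq\pi(i)$. Given $a$, these indicators are independent and uniform. Put $n_j=|F_i\cap S_j|$ and $J=\{j\in I:n_j\ge1\}$.

First fix $(\xi_j)_{j\in J}$. Then $w_i=z+\sum_{j\in I\setminus J}s_j(1-\xi_j)$, where $z$ is the smallest value that $w_i$ can still take. We have $z\ge s_2$, because $f_i\ge1$ and one of $S_1,S_2$ lies outside $\pi(i)$. Since $s_j\le s_2$, \Cref{lem:log} applies with $r=1$. Averaging over $(\xi_j)_{j\in J}$ gives
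\[
\E[\ln w_i]\ge\E\Big[\ln\Big(\E[w_i]+\sum_{j\in J}(n_j-s_j)(\xi_j-\tfrac12)\Big)\Big]-\gamma .
\]
Now increase the positive coefficients $n_j-s_j$ to $n_j$, one at a time. The argument of the logarithm turns into
\[
\E[w_i]+f_i-\E[f_i]=f_i-1+y,
\]
which is always positive. Its minimum only decreases during this process, so all intermediate arguments are positive too. No step increases the expected logarithm, since $\ln(x+c)+\ln(x-c)$ is decreasing in $c\in[0,x)$. Thus $\E[\ln w_i]\ge\E[\ln(f_i-1+y)]-\gamma$. Finally, $f_i\ge1$ implies $f_i-1+y\ge(f_i-\frac12)\min\{1,2y\}$. \qed
\end{proof}

\maintheorem*
\begin{proof}
If some agent has no friend, the optimum is $0$ and the output is optimal. Assume from now on that everyone has a friend and that $n\ge4$.

\medskip\noindent\emph{One large star.}
Suppose that $s_1>1/2$. Then $|S_1|>n/2+1$, so $|S_1|\ge4$ and all other stars have size less than $|S_1|-1$. By balance, the center of $S_1$ is the only friend of each of its satellites. Every positive partition thus keeps $S_1$ together, and the output gives these satellites the largest possible value of $w_i$. The center has $w_i\ge|S_1|-2\ge n/4\ge d_i/4$. An agent outside $S_1$ keeps at least one friend and loses at most one. She therefore has $w_i\ge\max\{1,d_i-1\}-1/2\ge d_i/4$. Fewer than $n/2$ agents are not satellites of $S_1$, so the output loses at most $(n/2)\ln4$ in $\Phi$. By \eqref{eq:phi}, the ratio is at most $2+o(1)$.

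For the rest of the proof, let $s_1\le1/2$, which implies $m\ge2$. Let $\pi$ be the random split, and put $\Delta=s_1-s_2$. Define the \emph{loss} of agent $i$ as
\[
\ell_i=\ln\big(d_i(1-s(i))\big)-\E[\ln w_i].
\]
By \Cref{lem:upper}, $\Phi(\pi^*)-\E[\Phi(\pi)]\le\sum_i\ell_i+O(1)$. We use the notation of \Cref{lem:split} and its proof.

\medskip\noindent\emph{Agents outside $S_1\cup S_2$.}
Let $i\in S_k$ with $k\ge3$, and let $i$ have $g\ge1$ friends in $S_k$. The index $a$ is uniform and independent of $(\xi_j)_{j\in I}$. Hence we can write
\[
f_i-\tfrac12=g-\tfrac12+\min\{n_1,n_2\}+|n_1-n_2|\,\xi_0+\sum_{j\in I}n_j\xi_j
\]
with one more independent uniform bit $\xi_0$. By \Cref{lem:stars}, all coefficients are at most $g+2\le6(g-\frac12)$. The mean is $(d_i+g-1)/2\ge d_i/2$. \Cref{lem:log} gives
\[
\E[\ln(f_i-\tfrac12)]\ge\ln(d_i/2)-6\gamma .
\]
Given $a$, the expectation of $|\pi(i)|/M$ is at most $s_a+s_k+(1-s_1-s_2-s_k)/2$. So $2y\ge1-s_k-\Delta$ if $a=1$, and $2y\ge1-s_k$ if $a=2$. Averaging \Cref{lem:split} over $a$ yields
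\begin{equation}\label{eq:rest}
\ell_i\le\ln2+7\gamma+\frac12\ln\frac{1-s_k}{1-s_k-\Delta}\le\ln2+7\gamma+\frac{\Delta}{2(1-s_1)} .
\end{equation}
The second step uses $\ln(1+x)\le x$ and $1-s_k-\Delta\ge1-s_1$. There are at most $(1-s_1)M$ such agents, so the last terms of \eqref{eq:rest} sum to at most $M\Delta/2$.

\medskip\noindent\emph{Agents in $S_1\cup S_2$.}
Let $i$ be a satellite of $S_k$, where $k\in\{1,2\}$ and $|S_k|\ge4$. All her friends are centers. If $b$ of them lie outside $S_1\cup S_2$, then $d_i\le b+2$, and $f_i-1$ is a sum of $b$ independent uniform bits. We claim that
\begin{equation}\label{eq:quarter}
\E[\ln(f_i-\tfrac12)]\ge\ln(d_i/4).
\end{equation}
For $b=0$, this holds because $f_i=1$ and $d_i\le2$. For $b\ge1$, \Cref{lem:log} with $r=2$ gives the lower bound $\ln\frac{b+1}2-2\gamma$. This suffices, since $\frac{b+1}2\ge d_i/3$ and $2\gamma<\ln(4/3)$.

Here $a=k$. We have $2y\ge1-\Delta$ if $k=1$, and $2y\ge1$ if $k=2$. Since $\frac{1-s_1}{1-\Delta}=1-\frac{s_2}{1-\Delta}\le1-s_2$, in both cases
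\[
\ln(1-s_k)-\min\{0,\ln(2y)\}\le\ln(1-s_2)\le-s_2 .
\]
\Cref{lem:split} and \eqref{eq:quarter} now give
\begin{equation}\label{eq:top}
\ell_i\le\ln4+\gamma-s_2 .
\end{equation}
If $d_i=1$, then $f_i-\frac12=d_i/2$, and the same calculation gives
\begin{equation}\label{eq:leaf}
\ell_i\le\ln2+\gamma .
\end{equation}
At most six agents of $S_1\cup S_2$ have not been covered. Each has $\ell_i\le O(\log n)$, because $w_i\ge2/M$.

\medskip\noindent\emph{Summing the losses.}
Let $\beta=\ln2-6\gamma<0.244$ and
\[
R=\frac1M\sum_{i\in N}(\ell_i-\ln2-7\gamma).
\]
If $|S_1|\le|S_2|+1$, then $\Delta\le1/M$. By \eqref{eq:rest} and \eqref{eq:top},
\[
R\le2s_2(\beta-s_2)+o(1)\le\beta^2/2+o(1)\le0.03+o(1).
\]
If $|S_1|\ge|S_2|+2$, then $|S_1|\ge4$, and balance implies that every satellite of $S_1$ has $d_i=1$. We use \eqref{eq:leaf} for $S_1$, \eqref{eq:top} for $S_2$, and \eqref{eq:rest} for the other stars. As $\beta<6\gamma=0.45$ and $\Delta\le1/2$,
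\[
R\le-6\gamma s_1+\beta s_2+\Delta/2+o(1)\le(\tfrac12-6\gamma)\Delta+o(1)\le0.025+o(1).
\]
Since $7\gamma=0.525$, in both cases
\begin{equation}\label{eq:final}
\Phi(\pi^*)-\E[\Phi(\pi)]\le n\,(\ln2+0.555+o(1)).
\end{equation}

\medskip\noindent\emph{Derandomization.}
Suppose that some stars have been placed, and fix an agent $i$. If her star is unplaced, we treat its two possible sides separately. Then $Mw_i$ is an integer constant plus at most $n$ independent terms. Each term is $0$ or $Mn_j-|S_j|$ with equal probability. All partial sums have absolute value $O(n^2)$, so dynamic programming computes the exact distribution of $w_i$ in polynomial time. Evaluating logarithms up to error $n^{-2}$ gives the conditional expectation of $\Phi$ up to error $1/n$.

In each iteration, one of the two choices does not decrease the conditional expectation. The choice made by the algorithm thus decreases it by at most $2/n$. The output has $\Phi$-value at least $\E[\Phi(\pi)]-2$, and \eqref{eq:phi} and \eqref{eq:final} give the ratio $2e^{0.555}+o(1)$. The $o(1)$ term depends only on $n$, so the ratio is below $3.5$ once $n$ exceeds an absolute constant. \qed
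\end{proof}

\subsection*{Proofs for Section \ref{sec:hardness}}

\symmetrichardness*
\begin{proof}
A \emph{$3$-terminal cut} is a set of edges whose removal pairwise disconnects three given vertices. Dahlhaus et al.\ \cite{DJPSY94} reduce \textsc{Max-Cut} to finding a minimum such cut. They replace each edge by a fixed gadget with positive integer weights. If the original graph has $e$ edges and maximum cut size $K$, the minimum $3$-terminal cut has weight $28e-K$. We have $K\ge e/2$, and $K$ is \NP-hard to approximate within some constant factor \cite{Has01}. Replacing weights by parallel edges gives a constant $\eta>0$ for which the following task is \NP-hard: in a loopless multigraph with $m$ edges, find a $3$-terminal cut that exceeds the minimum by at most $\eta m$.

Take such a multigraph. After deleting isolated non-terminals, it has at most $2m+3$ vertices. Let $q$ be a large constant integer, and assume that $m$ is large in terms of $q$. The constants in the $O$-notation below do not depend on $q$. The agents and friendships are as follows.
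\begin{itemize}
\item Every vertex is an agent, called a \emph{hub}.
\item Every edge has $m$ \emph{connectors}, who are friends with its two hubs.
\item Every terminal has $q^2m^2$ \emph{pendants}, and every other hub has one. A pendant is friends only with her hub.
\item There are $q^3m^2$ further pairs of agents who are friends only with each other.
\end{itemize}
The first three groups contain at most $4q^2m^2$ agents, and $2q^3m^2\le M\le3q^3m^2$.

Let $\pi$ be positive. Making each of the further pairs a coalition of its own harms nobody, so we assume that this has been done. Then $|C|/M\le2/q$ for all $C\in\pi$. Let $\mathrm{cut}(\pi)$ be the number of edges whose hubs lie in different coalitions. We evaluate $\Phi(\pi)$ group by group.

The further pairs contribute $O(1)$ in absolute value. The hubs and the pendants of non-terminals contribute $O(m\log n)$ in absolute value. Both amounts are $O(m^2/q)$. A connector is with at least one of her hubs. So she has $f_i=1$ if her edge is cut and $f_i=2$ otherwise, and $\ln w_i=\ln f_i-O(1/q)$.

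It remains to consider the pendants of terminals. Put $\tau=q^2m^2/M$, which lies in $[\frac1{3q},\frac1{2q}]$, and let $B=3q^2m^2\ln(1-\tau)$. If $\pi$ separates the terminals, each terminal lies in a coalition of size $q^2m^2+O(m^2)$. Each of its pendants then contributes $\ln(1-\tau)-O(q^{-3})$. Altogether,
\begin{equation}\label{eq:separated}
\Phi(\pi)=B+m\,(m-\mathrm{cut}(\pi))\ln2\pm O(m^2/q).
\end{equation}
If two terminals share a coalition, each of their $2q^2m^2$ pendants contributes at most $\ln(1-2\tau)\le\ln(1-\tau)-\tau$. Each pendant of the third terminal contributes at most $\ln(1-\tau)$. In this case,
\begin{equation}\label{eq:merged}
\Phi(\pi)\le B+m^2\ln2-\tfrac23qm^2+O(m^2/q).
\end{equation}

A minimum $3$-terminal cut yields a positive partition that separates the terminals and has the same cut size. To obtain it, group the hubs by the components left after the cut, and let each pendant and connector join one of her hubs. By \eqref{eq:phi}, a $(1+q^{-4})$-approximation falls short of this partition by at most $nq^{-4}+1=O(m^2/q)$ in $\Phi$. For large $q$, \eqref{eq:separated} and \eqref{eq:merged} show that the approximation separates the terminals. By \eqref{eq:separated}, its cut exceeds the minimum by $O(m/q)$. We choose $q$ so that this is at most $\eta m$, and set $\varepsilon_0=q^{-4}$. \qed
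\end{proof}

\asymmetrichardness*
\begin{proof}
There is a constant $c$ such that, for all sufficiently large $B$, minimum dominating set is \NP-hard to approximate within $\ln B-c\ln\ln B$ on graphs of maximum degree at most $B$ \cite{CC08,Tre01}. Fix an integer $K$ with $\ln K>3\ln\rho+10$. Then fix $h$ such that approximation within $K$ is \NP-hard on graphs whose closed neighborhoods have size at most $h$. We show that a $\rho$-approximation algorithm for AFGs would solve this problem.

\medskip\noindent\emph{Construction.}
Let $G$ be such a graph, with vertex set $V$ of large size $m$. Its domination number $k$ lies between $m/h$ and $m$. We can try all integers in this range and keep the smallest dominating set found, so we assume that $k$ is known. Set
\[
T=m^h,\quad P=K(h+4),\quad\theta=\frac{hk}m,\quad D=3^{\lceil P/\theta\rceil}-1,\quad\Lambda=\ln(D+1).
\]
Since $1\le\theta\le h\le P/2$, we have $P\le\theta\Lambda\le2P$. Also, $D\le3^P\le PT$ for large $m$. We say that an agent \emph{likes} those whom she considers friends. The following list is complete.
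\begin{itemize}
\item There are $PT$ \emph{anchors} on a directed cycle, and each likes her successor. We mark $D$ of them.
\item For every word $\alpha$ over $V$ of length $j<h$ and every $x\in V$, there is a \emph{chain} $Q(\alpha,x)$ of $m^{h-1-j}$ agents, said to be of level $j$. Each member likes the next one, and the last member likes the node $\alpha$ defined below. All members also like the marked anchors.
\item Every word over $V$ of length at most $h$ is an agent, called a \emph{node}. For $y\in V$, the node $\alpha y$ likes the first member of $Q(\alpha,x)$ for every $x$ in the closed neighborhood of $y$. The empty word and one extra agent like each other.
\item Every node of length $h$ has $P$ \emph{followers}, who like that node.
\end{itemize}
Each of the $h$ levels has exactly $T$ chain members. The nodes and the extra agent number at most $2T$. Hence $2PT\le n\le M\le3PT$, and the construction has polynomial size.

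\medskip\noindent\emph{A good partition.}
Let $U$ be a dominating set of size $k$. Let $\sigma$ have two coalitions. The first contains the anchors and all chains $Q(\alpha,x)$ with $x\notin U$. The second contains everyone else. As $U$ is dominating, $\sigma$ is positive. Both coalitions have at least $PT$ members, hence at most $2M/3$, so $w_i\ge f_i/3$ for all $i$. The first coalition contains $(h-\theta)T$ chain members, each with $f_i\ge D\ge(D+1)/2$. Thus
\begin{equation}\label{eq:yes}
\Phi(\sigma)\ge(h-\theta)T\Lambda-n\ln6\ge hT\Lambda-8PT .
\end{equation}

\medskip\noindent\emph{Extracting dominating sets.}
Let $\pi$ be a $\rho$-approximation. It is positive, so all anchors share a coalition. Let $Y$ be the set of agents outside this coalition. If a node $\alpha y$ is in $Y$, then so is the first member of a chain $Q(\alpha,x)$ with $x$ in the closed neighborhood of $y$. A chain member likes only one agent who is not an anchor. So this whole chain and the node $\alpha$ are in $Y$ too. For every word $\alpha$ of length less than $h$, it follows that
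\[
X_\alpha=\{x\in V:Q(\alpha,x)\subseteq Y\}\cup\{y\in V:\alpha y\notin Y\}
\]
is a dominating set of $G$. It suffices to show that some $X_\alpha$ has size at most $Kk$. Suppose that none does.

Let $r_j$ be the fraction of nodes of length $j$ that lie in $Y$, so that $1\ge r_0\ge\dots\ge r_h$. Let $c_j$ be the fraction of chain members of level $j$ that lie in $Y$. We sum $|X_\alpha|\ge Kk$ over the nodes $\alpha\in Y$ of length $j$ and divide by $m^{j+1}$. This gives
\[
c_j+r_j-r_{j+1}\ge\frac{Kk}m\,r_j\ge\frac{Kk}m\,r_h\qquad(0\le j<h).
\]
Write $\sum_jc_j=z\theta$. Summing over $j$ gives $z\theta+1\ge K\theta r_h$, and so $r_h\le(z+1)/K$.

The set $Y$ contains $r_hPT$ followers and at most $(h+2)T$ other agents. Every anchor $i$ therefore has
\[
w_i(\pi)=\frac{|Y|+2}M\le\frac{r_hPT+(h+4)T}{2PT}\le\frac{z+2}{2K}\le\frac{e^z}K .
\]
The $z\theta T$ chain members in $Y$ have $w_i\le1$, and the other chain members have $w_i\le D+1$. Followers have $w_i\le1$. The nodes and the extra agent contribute at most $2T\ln h\le PT$ to $\Phi$. Using $\theta\Lambda\ge P$, we obtain
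\[
\Phi(\pi)\le PT(z-\ln K)+(h-z\theta)T\Lambda+PT\le hT\Lambda+PT(1-\ln K).
\]
Together with \eqref{eq:yes} and $n\le3PT$, this gives
\[
\frac{\Phi(\sigma)-\Phi(\pi)}n\ge\frac{\ln K-9}3>\ln\rho+\frac13 .
\]
By \eqref{eq:phi}, $\NW(\sigma)>\rho\cdot\NW(\pi)$, a contradiction. \qed
\end{proof}

\generalhardness*
\begin{proof}
We reduce from $3$-colorability. The agents are the vertices of the given graph, three color agents, and one partner for each color agent. A color agent has mutual value $1$ with her partner and with every vertex. Adjacent vertices have mutual value $-H$. All other values are $0$.

Given a proper $3$-coloring, group each color class with its color agent and her partner. This partition is positive. Conversely, in a positive partition every vertex shares a coalition with a color agent, so the vertices occupy at most three coalitions. Adjacent vertices cannot share a coalition, as they would have utility at most $3-H\le0$. Hence the graph is $3$-colorable.

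An algorithm with a finite ratio returns a positive partition whenever one exists, so it would decide $3$-colorability. \qed
\end{proof}

\end{document}
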